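# A Data-Rate Theorem for Localized and Distributed $\mathcal H_2$ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized controllers confine disturbances by exact cancellation, and they exchange real numbers to do so. We determine how many bits are needed instead. We consider linear networks of bounded degree and gain, driven by Gaussian noise, in which all feedback passes through variable-length binary broadcasts. Localization is exact in law, with respect to a shared dither. For networks that are uniformly localizable with real-valued signals, we characterize the average bit rates that keep the cost per state bounded as the network grows, up to an arbitrarily small number of bits per state. This rate region is described by finite-horizon observability Gramians. It does not shrink when the controller must be distributed and localizing, although our bounds on radius, communication range and cost grow near its boundary. The least total rate can exceed the classical eigenvalue threshold, and it can be positive for stable networks. We also treat fully actuated strings with uniformly distributed noise, in which each actuator knows its own state exactly. There we find the least mean link rate in each direction.

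## I. Introduction

System Level Synthesis (SLS) [2] designs controllers for large networks under two requirements. The effect of a disturbance must stay near its source, and each local controller may use only nearby information. Yu, Wang and Anderson [1] reduce the resulting infinite-horizon $\mathcal H_2$ problem to local Riccati equations, and Kjellqvist and Yu [3] add communication delays. Under suitable uniformity assumptions, the loss relative to centralized control decays exponentially with the size of the neighborhoods [4], [5]. All of these controllers transmit real numbers. Since localization rests on exact cancellation, it is not evident that it survives on digital links, or what it costs there.

The classical data-rate theorem says that the threshold for stabilizing a fixed plant is $\sum_k\log^+|\lambda_k(A)|$ bits per step [6], [7]. Matveev and Savkin [8] give the rate region for several sensors. These results allow the cost to be arbitrarily large, so they do not say whether performance scales with the network. Entropy estimates for large networks appear in [9], and rate–cost tradeoffs for a single encoder in [10], [11]. To our knowledge, the rate region for a cost bounded uniformly in the network size has not been determined, with or without localization.

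We determine this region for uniformly localizable networks of bounded degree and gain, with Gaussian noise and entirely digital feedback. Theorem 1 bounds from below the rate of every set of sensors. Theorem 2 gives a distributed controller that localizes exactly in law and nearly meets all these bounds at once. The error terms do not depend on the network size, and Theorem 3 combines them into an exact threshold. Theorem 4 treats fully actuated strings with bounded noise when, as in [1], each actuator may also use its own state exactly.

Several ingredients are standard. Subtractive dither [12] was used for control in [13], and infrequent sampling is a common device in data-rate theorems [7]. The rate region has the form found by Slepian and Wolf [14]. Our encoder predicts from nearby samples as in [15], justified by polynomial approximation as in [16], and it discards predictable samples as in [17].

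*Notation.* Logarithms have base 2, and $M'$ is the transpose of $M$. For a vector $c$, we write $c(S)=\sum_{i\in S}c_i$. For square $M$, let
$$v(M)=\tfrac12\log\det(I+MM').$$
If $X\succeq I$, then
$$\det(I+M'XM)=\det X\,\det(X^{-1}+MM')\le 2^{2v(M)}\det X. \tag{1}$$
Taking $X=I+M_1'M_1$ gives $v(M_1M_2)\le v(M_1)+v(M_2)$.

## II. The Rate-Limited Localized and Distributed $\mathcal H_2$ Problem

The subsystems $V=\{1,\dots,N\}$ are the vertices of an undirected graph of degree at most $D$. Subsystem $i$ has state $x^i$, disturbance $w^i$ and possibly an input $u^i$. The stacked state has dimension $n$ and obeys
$$x[t]=Ax[t-1]+Bu[t-1]+w[t],\qquad x[0]=0. \tag{2}$$
The block $A^{ij}$ vanishes unless $i$ and $j$ are equal or adjacent, and $\|A\|\le L$ with $L\ge2$. Except in Section IV-D, the $w[t]$ are independent $\mathcal N(0,I)$ vectors. The *cost* is
$$\gamma=\limsup_{t\to\infty}\frac1{nt}\sum_{s\le t}\mathbb E\big(|x[s]|^2+|u[s]|^2\big).$$
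Uniformly bounded and uniformly positive definite weights would change only constants.

**Example 1.** Consider the scalar string $x^i[t]=a\,x^{i-1}[t-1]+u^i[t-1]+w^i[t]$, with $a>1$ and $x^0\equiv0$. Its matrix $A$ is nilpotent, so the classical threshold is zero for every $N$. We will see that a bounded cost requires $\log a$ bits per subsystem and step.

### A. Distributed Implementation

**Definition 1 (Digital controller).** A digital controller has a random seed $\theta$, independent of $w$. In step $t$ the subsystems speak in a fixed finite sequence of turns. At its turn, subsystem $i$ broadcasts a word from a prefix-free binary codebook, which may consist of the empty word alone. The codebook is a function of $\theta$ and earlier words. The chosen word may also depend on $x^i[0],\dots,x^i[t]$. The input $u[t]$ is a function of $\theta$ and the words sent through step $t$.

The *rate* $R_i$ is the upper limit of the expected number of bits per step sent by $i$. Each broadcast is counted once. As in [1], exchanges within a step are instantaneous. Actuators have no direct access to the state, but a fixed local linear feedback can be included in $A$.

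The controller has *range* $\rho$ if $\theta$ consists of independent local seeds and every subsystem uses only seeds and words from within $\rho$ hops.

### B. Localization

For a fixed seed, the inputs up to any time take countably many values. They cannot cancel a term $(A^t)^{ij}w^j[1]$ with $(A^t)^{ij}\ne0$ for every $w^j[1]$. We therefore formulate localization in law.

**Definition 2 (Localization).** A controller has *radius* $d$ if the following holds for every $S\subseteq V$. Any two deterministic disturbance sequences that agree at all subsystems within $d$ hops of $S$ give the process $(x^i,u^i)_{i\in S}$ the same law.

Thus a distant disturbance, however large, changes no probability concerning the trajectories in $S$. For deterministic linear controllers this is the usual sparsity of the closed-loop maps.

### C. Problem Statement

A *budget* is a vector $c\in[0,\infty)^N$. The *excess* of a controller over $c$ is
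$$\frac1n\sum_i(R_i-c_i)^+ .$$
Fix a sequence of networks with $N\to\infty$ and common $D,L$, each with a budget. We seek two numbers:

- $E_{\rm glob}$, the infimum of the upper limit of the excess over sequences of digital controllers with bounded cost.
- $E_{\rm loc}$, the same infimum when radius and range must also be bounded.

The rate region consists of the budgets whose infimal excess is zero. For $c=0$, the two numbers are the least total rates per state.

## III. Preliminaries on System Level Synthesis

SLS [2] describes linear closed loops by matrix sequences satisfying
$$\Phi_x[0]=I,\qquad \Phi_x[\tau+1]=A\Phi_x[\tau]+B\Phi_u[\tau]. \tag{3}$$

**Definition 3.** A network is *$(r,\Gamma)$-localizable* if (3) has a solution whose blocks vanish between subsystems more than $r$ hops apart and which satisfies
$$\sum_{\tau\ge0}\big(\|\Phi_x[\tau]\|_F^2+\|\Phi_u[\tau]\|_F^2\big)\le\Gamma n .$$
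A sequence of networks is *uniformly localizable* if one pair $(r,\Gamma)$ serves for all its members.

Necessarily $\Gamma\ge1$. Any feasible point of the program in [1], with patterns of radius $r$, provides such a solution. If $B=I$, one may take $\Phi_u[0]=-A$ and all later coefficients zero. Digital controllers cannot avoid this condition.

**Lemma 1.** If a digital controller has radius $d$ and finite cost $\gamma$, the network is $(d,\gamma)$-localizable.

*Proof.* Let $\Phi^t_x[\tau]=\mathbb E\,x[t+\tau]w[t]'$ and $\Phi^t_u[\tau]=\mathbb E\,u[t+\tau]w[t]'$. By causality these satisfy (3). By Definition 2 their blocks vanish beyond $d$ hops. Bessel's inequality gives
$$\sum_{t=1}^s\|\Phi^t[s-t]\|_F^2\le\mathbb E\big(|x[s]|^2+|u[s]|^2\big).$$
By convexity, the averages $\bar\Phi^m=\frac1m\sum_{t\le m}\Phi^t$ satisfy $\limsup_m\sum_{\tau\le H}\|\bar\Phi^m[\tau]\|_F^2\le\gamma n$ for every $H$. Any coefficientwise limit point is the required solution. ∎

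We also use subtractive dither [12]. If $\theta$ is uniform on $[-\frac12,\frac12)$ and $q>0$, then for every real $z$,
$$q\big(\operatorname{round}(z/q+\theta)-\theta\big)=z+\nu, \tag{4}$$
where $\nu$ is uniform on $[-q/2,q/2]$. We apply (4) to vectors entrywise, with fresh dither for each entry and time.

## IV. Main Results

Let $P_U$ be the coordinate projection onto the states of $U\subseteq V$. For a horizon $T\ge1$, define
$$W_T(U)=\sum_{\tau=1}^T(A^\tau)'P_UA^\tau,\qquad f_T(U)=\tfrac12\log\det\big(I+W_T(U)\big).$$
The *deficit* of a budget $c$ is
$$\delta_T(c)=\frac1n\max_{S\subseteq V}\left\{\frac{f_T(V)-f_T(V\setminus S)}{T}-c(S)\right\}\ \ge0. \tag{5}$$
It compares the budget of $S$ with the information that only $S$ can supply. We first show that the deficit must be made up, and then that a localized and distributed controller needs little more.

### A. A Lower Bound for Every Set of Sensors

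**Lemma 2.** Let $\xi\sim\mathcal N(0,I_m)$ be independent of $Z$, and let $M$ be a discrete function of $(\xi,Z)$. Suppose that $x=\Pi\xi+\psi(Z,M)$ has dimension at least $m$. Then
$$H(M\mid Z)\ge\tfrac12\log\det(I+\Pi'\Pi)-\tfrac m2\log\big(1+\mathbb E|x|^2/m\big).$$
If the entries of $\xi$ are instead independent and uniform on $[-\sqrt3,\sqrt3]$, the bound holds with $m$ subtracted.

*Proof.* Project onto an $m$-dimensional subspace containing the range of $\Pi$, so that $\Pi$ becomes square. Let $g\sim\mathcal N(0,I_m)$ be independent of everything else, and write $\mathsf h$ for differential entropy. Then
$$H(M\mid Z)\ge I(\Pi\xi+g;M\mid Z)=\mathsf h(\Pi\xi+g)-\mathsf h(x+g\mid M,Z).$$
The first entropy is $\frac m2\log(2\pi e)+v(\Pi)$. The second is at most $\frac m2\log\big(2\pi e(1+\mathbb E|x|^2/m)\big)$.

In the uniform case, the first entropy decreases by the relative entropy of $\Pi\xi+g$ from the Gaussian with the same covariance. By data processing this is at most $\frac m2\log(\pi e/6)<m$. ∎

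**Theorem 1.** A digital controller with finite rates $R$ and cost $\gamma$ satisfies, for every $T\ge1$,
$$\delta_T(R)\le\frac{\log(1+L)+\frac12\log(1+T\gamma)}{T}.$$

*Proof.* Fix $S$, and put $U=V\setminus S$ and $X=I+W_T(U)$. We construct a component of the noise that the sensors in $U$ cannot see.

For $\eta\in\mathbb R^n$, the open-loop trajectory $P_SA^\tau\eta$, $0\le\tau\le T$, is produced by the disturbance
$$\omega[0]=P_S\eta,\qquad \omega[\tau]=AP_UA^{\tau-1}\eta-P_UA^\tau\eta\quad(1\le\tau\le T).$$
The triangle inequality gives $|\omega|\le(1+L)(\eta'X\eta)^{1/2}$. Substituting $\eta=X^{-1/2}\xi/(1+L)$ therefore gives $\omega=\Omega\xi$ with $\|\Omega\|\le1$.

Fix $t\ge1$. Realize $(w[t],\dots,w[t+T])$ as $\Omega\xi+\tilde w$, where $\xi\sim\mathcal N(0,I_n)$ and $\tilde w\sim\mathcal N(0,I-\Omega\Omega')$ are independent. Let $Z$ consist of $\theta$, $\tilde w$ and the noise outside this window. Let $M$ list the words sent by $S$ in steps $t,\dots,t+T-1$.

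Within the window, $\xi$ affects the states in $U$ only through the inputs. By induction over the turns, all codebooks, all inputs and all words of $U$ are functions of $Z$ and the words of $S$ sent so far. Given $Z$, the possible concatenations of $M$ thus form a prefix-free set, so their expected length is at least $H(M\mid Z)$. Moreover,
$$(x[t+1],\dots,x[t+T])=\Pi\xi+\psi(Z,M),\qquad \Pi'\Pi=\frac{X^{-1/2}W_T(S)X^{-1/2}}{(1+L)^2}.$$
Since $X+W_T(S)=I+W_T(V)$,
$$\tfrac12\log\det(I+\Pi'\Pi)\ge f_T(V)-f_T(U)-n\log(1+L).$$
Apply Lemma 2 and average over $t=1,1+T,1+2T,\dots$. Jensen's inequality yields
$$T\,R(S)\ge f_T(V)-f_T(U)-n\log(1+L)-\tfrac n2\log(1+T\gamma).$$
As $S$ was arbitrary, the theorem follows. ∎

For $S=V$, the proof also applies to a single encoder that sees the entire state.

### B. Synthesis of the Digital Controller

Let $\Phi$ be as in Definition 3. Fix $T$, and set
$$\sigma=L^T,\qquad q=\sqrt{12}\,\sigma,\qquad \beta=3L^{2T},\qquad K=\lceil\sqrt T\rceil .$$

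#### Step 1: Sampling the disturbance estimate

The SLS implementation used in [1] estimates the disturbance and applies $\Phi_u$ to the estimate. We sample and quantize this estimate. Let
$$\varepsilon[t]=x[t]-\sum_{s\ge1}\Phi_x[s]\hat w[t-s],\qquad u[t]=\sum_{s\ge0}\Phi_u[s]\hat w[t-s].$$
For $t\ge1$, let $y[t]=\varepsilon[t]+\nu[t]$ be the quantization (4) of $\varepsilon[t]$. Put $\hat w[t]=y[t]$ when $t$ is a positive multiple of $T$, and $\hat w[t]=0$ otherwise. Steps 2–4 will convey $\hat w$ without error.

From (2) and (3),
$$x=\Phi_x\hat w+\varepsilon-\hat w,\qquad \varepsilon[t]=A\big(\varepsilon[t-1]-\hat w[t-1]\big)+w[t]. \tag{6}$$
With $\nu[0]=0$, it follows that for $k\ge0$ and $1\le\tau\le T$,
$$\varepsilon[kT+\tau]=-A^\tau\nu[kT]+\sum_{s=1}^\tau A^{\tau-s}w[kT+s]. \tag{7}$$

For any deterministic $w$, the vector $\varepsilon[t]$ depends only on earlier dither. Hence the entries of $\nu[1],\nu[2],\dots$ are independent and uniform with variance $\sigma^2$, whatever $w$ is. By (6) and (7), $(x,u)$ is a linear function of $w$ plus a linear function of $\nu$. The first function has no blocks beyond $r+T-1$ hops. The controller therefore has radius $r+T-1$.

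Over one period, the map from $w$ to the sums in (7) has norm at most $\sum_{s<T}L^s\le\sigma$. The covariance of the whole sequence $\hat w$ is thus at most
$$\sigma^2\big((1+L^T)^2+1\big)I\preceq3L^{4T}I,$$
and that of each $\varepsilon[t]-\hat w[t]$ is at most $2L^{4T}I$. By (6),
$$\gamma\le 6\Gamma L^{4T}+4L^{4T}\le10\,\Gamma L^{4T}. \tag{8}$$

#### Step 2: Coding a sample from nearby samples

Consider one period, and stack its vectors $y[kT+\tau]$ into $y\in\mathbb R^{nT}$. We call the entries $y_a$ *samples*. Each sample belongs to one subsystem and corresponds to a row $o_a'$ of $O=[A;A^2;\dots;A^T]$. By (7), $y$ has mean zero and
$$\operatorname{Cov}(y)\preceq2\sigma^2\Sigma,\qquad \Sigma=I+OO'.$$
We have $I\preceq\Sigma\preceq\beta I$, and $\Sigma$ vanishes between samples more than $2T$ hops apart.

For a set $J$ of samples and $a\notin J$, put
$$Y_J=I+\sum_{j\in J}o_jo_j',\qquad F(J)=\tfrac12\log\det Y_J,\qquad s(a\mid J)=1+o_a'Y_J^{-1}o_a .$$
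If $J$ consists of all samples of $U$, then $F(J)=f_T(U)$. The quantity $s(a\mid J)$ is nonincreasing in $J$, and
$$\tfrac12\log s(a\mid J)=F(J\cup\{a\})-F(J). \tag{9}$$
Because $\det Y_J=\det\Sigma_{JJ}$, it is also a Schur complement of $\Sigma$. It equals the minimum of $g'\Sigma g$ over vectors $g$ supported on $J\cup\{a\}$ with $g_a=1$.

**Lemma 3.** Some such $g$ is supported within $\rho_0=2T\lceil\beta\ln\beta\rceil$ hops of $a$ and satisfies $g'\Sigma g\le2s(a\mid J)$.

*Proof.* Start from the unit vector at $a$ and iterate $g\leftarrow g-\beta^{-1}P_J\Sigma g$, where $P_J$ projects onto $J$. Each iteration extends the support by at most $2T$ hops. If $g_*$ is the minimizer, then $P_J\Sigma g_*=0$, so $g-g_*$ is multiplied by $I-\Sigma_{JJ}/\beta$. The gap
$$g'\Sigma g-s(a\mid J)=(g-g_*)'\Sigma(g-g_*)$$
starts at most at $\beta$ and contracts by a factor $1-1/\beta$ or better. After $\lceil\beta\ln\beta\rceil$ iterations it is at most $1\le s(a\mid J)$. ∎

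Suppose that the samples in $J$ have been sent, and write $s=s(a\mid J)$. The prediction $p=y_a-g'y$ uses only nearby samples in $J$. The owner of $a$ sends the integer
$$m=(y_a/q+\theta_a)-\operatorname{round}(p/q+\theta_a).$$
From $m$, $p$ and $\theta_a$, a listener recovers $y_a$ exactly. Since $\mathbb E(g'y)^2\le4\sigma^2s=q^2s/3$,
$$\mathbb E|m|\le\sqrt{s/3}+\tfrac12\le1.1\sqrt s .$$
Encode the sign of $m$, then the lowest $\lceil\frac12\log s\rceil$ bits of $|m|$, and then the remaining quotient in unary with a stop bit. This code is prefix-free, covers all integers, and has expected length at most
$$\tfrac12\log s(a\mid J)+5. \tag{10}$$

#### Step 3: Selecting the samples

Only the samples with $\tau=T$ are needed for control. Sending earlier samples lets some sensors reduce the load on others.

Color the subsystems so that any two within $\rho_0$ hops have different colors. The number $\chi$ of colors is bounded in terms of $D$ and $\rho_0$. Suppose also that each subsystem is assigned a *class* in $\{0,\dots,K\}$. Order the subsystems by class and then by color, and order their samples accordingly. At the last step of the period, make two passes:

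1. Visit all samples in order. Send $a$ if $s(a\mid J)\ge4^K$, where $J$ is the set selected so far.
2. In order of color, send all remaining samples with $\tau=T$.

The selection does not depend on the data and is computed offline. Let $b_i$ be the sum of the bounds (10) over the samples sent by $i$.

**Lemma 4.** Let $S_k$ be the set of subsystems of class at least $k$. For $1\le k\le K$,
$$b(S_k)\le f_T(V)-f_T(V\setminus S_k)+17nK\log L .$$
Also, $b(V)\le17nK^2\log L$.

*Proof.* We have $f_T(V)\le\frac n2\log\beta\le2nK^2\log L$. By (9), each sample of the first pass raises $F$ by at least $K$. At most $f_T(V)/K+n$ samples are therefore sent. Their overheads of 5 bits total at most $15nK\log L$. Telescoping (9) now gives the bound on $b(V)$.

Let $U=V\setminus S_k$, and let $J$ be the samples of $U$ selected in the first pass. Every other sample $a$ of $U$ has $o_a'Y_J^{-1}o_a<4^K-1$, and there are at most $nT$ of them. The arithmetic–geometric mean inequality for eigenvalues gives
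$$f_T(U)-F(J)\le\tfrac n2\log\big(1+T(4^K-1)\big)\le2nK .$$
All samples sent by $S_k$ come after $J$. The increments (9) are nonnegative, so those of $S_k$ sum to at most
$$f_T(V)-F(J)\le f_T(V)-f_T(U)+2nK .$$
Adding the overhead proves the first bound. ∎

#### Step 4: Time sharing and distributed implementation

Given weights $\mu\in[0,1]^N$, assign subsystem $i$ the class $\lfloor K\mu_i\rfloor$. By Lemma 4 and (5),
$$\sum_i\mu_i(b_i-Tc_i)\le\frac1K\sum_{k=1}^K\big(b(S_k)-Tc(S_k)\big)+\frac{b(V)}K\le nT\delta_T(c)+34nK\log L .$$
There are finitely many class assignments. By the minimax theorem, some mixture $\bar b$ of their vectors $b$ satisfies the resulting bound for all $\mu$ at once. Maximizing over $\mu$ gives
$$\sum_i(\bar b_i-Tc_i)^+\le nT\delta_T(c)+34nK\log L. \tag{11}$$
We use the assignments in a fixed schedule of periods, with the frequencies of this mixture. Each assignment conveys the same $\hat w$, so the closed loop of Step 1 is unchanged, and $R_i\le\bar b_i/T$.

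Subsystems of the same color never use each other's samples for prediction. The two passes therefore take at most $(K+2)\chi$ rounds of simultaneous broadcasts. By induction over the rounds, a sample is determined by the words and seeds of its own period within $(K+2)\chi\rho_0$ hops. Computing $\varepsilon^i$ and $u^i$ requires $\hat w$ only within $r$ hops. The range is thus at most $r+(K+2)\chi\rho_0$.

**Theorem 2.** Let the network be $(r,\Gamma)$-localizable. For every budget $c$ and every $T\ge1$, there is a digital controller with

- radius $r+T-1$,
- range bounded in terms of $r,D,L,T$ alone,
- cost at most $10\,\Gamma L^{4T}$, and
- excess at most $\delta_T(c)+68(\log L)/\sqrt T$.

*Proof.* Step 1 gives the radius and the cost bound (8). Step 4 gives the range. The excess follows from (11) and $K\le2\sqrt T$. ∎

### C. The Threshold

**Theorem 3.** For a uniformly localizable sequence of networks with common $D,L$, and any budgets,
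$$E_{\rm loc}=E_{\rm glob}=\lim_{T\to\infty}\ \limsup_{N\to\infty}\ \delta_T(c),$$
and the outer limit exists. For $c=0$, this least total rate per state equals
$$h=\lim_{T\to\infty}\ \limsup_{N\to\infty}\ \frac{v(A^T)}{nT}. \tag{12}$$
If the sequence is not uniformly localizable, no rates allow both bounded radius and bounded cost.

*Proof.* Write $\bar\delta_T=\limsup_N\delta_T(c)$. By (5), the excess of a controller with rates $R$ is at least $\delta_T(c)-\delta_T(R)$. Theorems 1 and 2 therefore give
$$\limsup_T\bar\delta_T\le E_{\rm glob}\le E_{\rm loc}\le\liminf_T\bar\delta_T .$$

The limit (12) exists by subadditivity of $v$. For $c=0$ we have $nT\delta_T=f_T(V)\ge v(A^T)$, which gives one inequality.

For the other, fix $T_0$. Put $M=A^{T_0}$, $k=\lfloor T/T_0\rfloor$ and $X_k=\sum_{j=0}^k(M^j)'M^j$. Then $I+W_T(V)\preceq T_0L^{2T_0}X_k$ and $X_k=I+M'X_{k-1}M$. Repeated use of (1) gives
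$$f_T(V)\le k\,v(A^{T_0})+\tfrac n2\log(T_0L^{2T_0}).$$
Divide by $nT$, and let $N$, $T$ and $T_0$ tend to infinity in that order.

The last assertion is Lemma 1. ∎

**Remark 1.** Yamamoto's theorem [19] states that $\sigma_k(M^T)^{1/T}\to|\lambda_k(M)|$, with singular values and eigenvalue moduli in decreasing order. Hence
$$v(M^T)/T\to\sum_k\log^+|\lambda_k(M)|. \tag{13}$$
Exchanging the limits in (12) would thus give the classical threshold per state. The two agree for normal matrices, where the error in (13) is at most $n/(2T)$. They differ when transient growth lasts longer and longer as the network grows.

**Corollary 1.** Consider growing cubes in $\mathbb Z^m$ with $n_0$ states per site and translation-invariant couplings with Fourier symbol $\hat A(\varphi)$. Then
$$h=\frac1{n_0}\int_{[0,2\pi]^m}\sum_k\log^+\big|\lambda_k(\hat A(\varphi))\big|\,\frac{d\varphi}{(2\pi)^m}.$$

*Proof.* For fixed $T$, passing to periodic boundary conditions changes $A^T$ by a matrix of rank $o(N)$. By interlacing and boundedness of the singular values, $v(A^T)$ changes by $o(N)$. The Fourier transform then shows that $v(A^T)/N$ tends to the mean of $v(\hat A(\varphi)^T)$. Apply (13) and dominated convergence. ∎

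This integral is a logarithmic Mahler measure, as in the entropy formula of Lind, Schmidt and Ward [20].

### D. Strings with Exact Local Feedback

We now let each actuator use its own state exactly, and we count the bits on individual links. Consider fully actuated strings
$$x^i[t]=F_ix^{i-1}[t-1]+A^{ii}x^i[t-1]+G_ix^{i+1}[t-1]+u^i[t-1]+w^i[t],$$
with $x^i\in\mathbb R^{n_0}$, $F_1=G_N=0$ and $\|A\|\le L$. The entries of $w$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Definition 2 is applied to disturbance sequences with entries in this interval.

In a *link controller*, neighbors exchange prefix-free words in finitely many turns per step. The codebooks of a link depend on $\theta$ and on earlier words on that link. The words and inputs of a subsystem may depend on $\theta$, its exact state history and the words it has received. Let $R_\to$ and $R_\leftarrow$ be the total rightward and leftward rates, divided by $N$. Define
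$$h_{\to,T}=\frac1{NT}\sum_{k=1}^{N-T}v(F_{k+T}\cdots F_{k+1}),\qquad h_\to=\lim_{T\to\infty}\limsup_{N\to\infty}h_{\to,T}.$$
The limit exists by subadditivity. Define $h_\leftarrow$ in the same way from the products $G_k\cdots G_{k+T-1}$.

**Theorem 4.** Fix a sequence of such strings with common $n_0$ and $L$.

(a) Link controllers with bounded cost have $\limsup R_\to\ge h_\to$ and $\limsup R_\leftarrow\ge h_\leftarrow$.

(b) For every $\epsilon>0$, there are link controllers with bounded cost, bounded radius and fixed-length words such that $\limsup R_\to\le h_\to+\epsilon$ and $\limsup R_\leftarrow\le h_\leftarrow+\epsilon$.

*Proof.* (a) Fix $k\le N-T$ and $t\ge1$. Let $\xi=w^k[t]$, and let $Z$ contain $\theta$ and all other disturbances. Let $M$ list the words sent from $k+\tau$ to $k+\tau+1$ in step $t+\tau$, for $0\le\tau<T$.

Call a pair $(i,s)$ *ahead* if $s<t$ or $i-k>s-t$. The state at such a pair is determined by $Z$ and by earlier pairs that are ahead. Before time $t+T$, every word it receives either comes from a pair that is ahead or belongs to $M$. By induction over steps and turns, all states, words and inputs at these pairs are functions of $Z$ and the part of $M$ sent so far. The receivers of $M$ are ahead and know its codebooks, so $M$ is prefix-free given $Z$.

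Following the dynamics along the diagonal gives
$$x^{k+T}[t+T]=F_{k+T}\cdots F_{k+1}\,\xi+\psi(Z,M).$$
Apply Lemma 2, sum over $k$ and average over $t$. Each word is counted at most $T$ times, so Jensen's inequality yields
$$R_\to\ge h_{\to,T}-n_0\big(1+\tfrac12\log(1+\gamma)\big)/T .$$
Let $N\to\infty$ and then $T\to\infty$. The leftward bound is symmetric.

(b) Cut the string into segments of length $T\ge2$, with a possibly shorter last segment. Only the links between segments are used. Each endpoint $i$ of such a link conveys $y^i=x^i+\nu^i$, quantized by (4), to the other endpoint. The sender knows its own error $\nu^i$ exactly.

Label a segment $1,\dots,T$, with outside neighbors $0$ and $T+1$. Terms involving a missing neighbor are omitted. The inputs are as follows:

- Every subsystem applies $-A^{ii}x^i[t]$.
- Subsystems $i\ge2$ add $-F_iG_{i-1}x^i[t-1]$.
- Subsystem $1$ adds $-F_1y^0[t]$, and subsystem $T$ adds $-G_Ty^{T+1}[t]$.

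Let $\zeta$ be the unit delay, and let $\mathsf F,\mathsf G$ be the strictly lower and upper block parts of $A$ on the segment. With $E_i$ the inclusion of block $i$, the closed loop is
$$(I-\zeta\mathsf F)(I-\zeta\mathsf G)\,x=w-\zeta E_1F_1\nu^0-\zeta E_TG_T\nu^{T+1}.$$
Both factors have polynomial inverses. All signals are therefore bounded independently of $N$. As in Step 1, the law of $\nu$ does not depend on $w$, so the radius is at most $T$. Inverting the factors gives
$$x^T=-\zeta^TF_T\cdots F_1\,\nu^0-\zeta G_T\nu^{T+1}+\omega_+,$$
$$x^1=-\zeta^TG_1\cdots G_T\,\nu^{T+1}-\zeta\Psi(\zeta)\nu^0+\omega_-.$$
Here $\Psi$ is a matrix polynomial, and $\omega_\pm$ depend only on $w$. Choose $q$, in terms of $n_0,L,T$, so that $|\omega_\pm[t]|\le q$ always.

In each formula, the middle term is known to the receiver, because it involves only the receiver's own past errors. Let $\Pi$ be the product in the first term, and let $\mathcal B$ be the unit ball. Any two candidates for the integer vector $y/q+\theta$ then differ by an element of
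$$\mathcal C=3\sqrt{n_0}\,(\Pi\mathcal B+\mathcal B).$$
The unit cubes centered at the integer points of $\mathcal C$ lie in $4\sqrt{2n_0}\,(I+\Pi\Pi')^{1/2}\mathcal B$. Since $\operatorname{vol}\mathcal B\le(2\pi e/n_0)^{n_0/2}$, there are at most $2^{v(\Pi)+5n_0}$ such points.

Color $\mathbb Z^{n_0}$ greedily with at most that many colors, so that distinct points differing by an element of $\mathcal C$ have different colors. As in zero-error coding with side information [18], the sender transmits only the color. This takes at most $v(\Pi)+6n_0$ bits, and by induction on time the receiver always decodes correctly.

Finally, fix $T_0\le T$. Split each product $\Pi$ into blocks of length $T_0$ and at most $2T_0$ single factors. Use subadditivity, and average over the $T_0$ offsets. This gives
$$R_\to\le h_{\to,T_0}+n_0\big(2T_0\log(2L)+6\big)/T ,$$
and likewise for $R_\leftarrow$. Choose $T_0$ large, and then $T$ large. ∎

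**Remark 2.** For constant couplings, (13) gives $h_\to=\sum_k\log^+|\lambda_k(F)|$ and $h_\leftarrow=\sum_k\log^+|\lambda_k(G)|$. Neither depends on the subsystem dynamics $A^{ii}$ or on the coupling in the other direction. These are means over the links. The construction concentrates its traffic on every $T$th link.

## V. Examples

*Rates below the threshold.* In Example 1, $v(A^T)=\frac{N-T}2\log(1+a^{2T})$ for $T\le N$, so $h=\log a$. Suppose that the mean rate is at most $\bar R<\log a$. Take $T=\lfloor\alpha N\rfloor$ with $\alpha=(1-\bar R/\log a)/2$. Theorem 1, with $S=V$, gives
$$1+T\gamma\ge(1+L)^{-2}\,2^{T(\log a-\bar R)} .$$
The cost grows exponentially in $N$, although every finite string is stable.

*The location of the budget matters.* For the same string, $W_T(U)$ is diagonal. Its $j$th entry is the sum of $a^{2\tau}$ over those $1\le\tau\le T$ with $j+\tau\in U$. Give $2\log a$ bits to each subsystem in the left half and none to the right half. Taking $S$ to be the right half shows that $E_{\rm loc}\ge\frac12\log a$.

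Now give $2\log a$ bits to every second subsystem. A maximal run of $m$ consecutive members of $S$ has budget at least $(m-1)\log a$. It contributes at most $m\min(m,T)\log a$ to $f_T(V)-f_T(V\setminus S)$, apart from a total of $\frac N2\log(T+1)+o(N)$. Since $m\min(m,T)/T-(m-1)\le m/T$, we obtain $E_{\rm loc}=0$ with the same mean budget.

*The chain of [1].* The chain simulated in [1] has symbol $\frac14+\cos\varphi$. With full actuation, Corollary 1 gives
$$h=\frac1{2\pi}\int_0^{2\pi}\log^+\big|\tfrac14+\cos\varphi\big|\,d\varphi\approx0.05$$
bits per subsystem and step. Its couplings equal $\frac12$, so both link thresholds are zero in the setting of Theorem 4.

## VI. Conclusion

For uniformly localizable networks with entirely digital feedback, we have found the rate region for a cost per state that stays bounded as the network grows. Requiring a distributed implementation and exact localization in law leaves this region unchanged.

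The results determine thresholds, and the constants are far from practical. Our cost bound is exponential in $T$, and on general graphs the range bound is doubly exponential. Transmissions come in bursts, and the schedule is designed centrally. We have not determined the best tradeoff among rate, radius and cost, or the threshold with exact local feedback on networks other than strings.
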